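# The Generalization Gap of the $\ell_1$-Center Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_1$-center classifier represents each class by its componentwise median and assigns a new datum to the class whose median is nearest in $\ell_1$ distance. Unlike the nearest-centroid classifier it is not linear: with $m$ features, its decision rules have VC dimension of order $m\log m$. In this paper we ask whether the trained classifier uses this extra capacity to overfit, and we show that it does not. With $n$ observations per class, the expected absolute difference between its training and test errors is $O(\sqrt{m/n})$. This holds for all $m$ and $n$, with no assumption on tails, densities or dependence among the features, and it is sharp. A number of observations linear in $m$ is therefore necessary and sufficient, although uniform convergence requires order $m\log m$. Convexity and parameter counting do not explain the result: for every large $n$ there is a norm on $\mathbb R^8$ whose center classifier memorizes pure noise.

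## 1 Introduction

Center classifiers summarize each class by a single point. They are cheap to train, and their simplicity suggests that they should hardly overfit. For the nearest-centroid classifier this is a theorem. The rule is linear, so its training error is within $O(\sqrt{m/n})$ of its test error under any distribution. Calafiore and Fracastoro [4] develop the robust $\ell_1$ version alongside it and show that the two are equally cheap to train, even under a sparsity constraint. They also point out that the $\ell_1$ discrimination function is not linear. It is natural to ask whether this nonlinearity has a statistical price: does the $\ell_1$-center classifier need more data than the $\ell_2$ one before its training error can be trusted?

The available tools do not decide this. The analyses of median and quantile classifiers in [9, 10] are asymptotic, and they assume weak dependence among the features when the dimension grows. The best distribution-free bound that we know in the literature is $O(\sqrt{m\log m/n})$. It comes from counting sign patterns, as is done for $\ell_1$ balls in [1]. It is vacuous for $n\le m\log m$, and a construction from [8] shows that no bound uniform over all pairs of centers can do better. Stability bounds [3] do not apply directly, since one observation can move all $m$ medians. Carmon, Livni and Yehudayoff [5] go beyond uniform convergence by splitting a convex loss into a linear part and a nonnegative remainder. We borrow this splitting, but their result concerns the average convex loss and does not control the classification error.

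In this paper we prove that the worst-case gap between training and test error has exact order $\min\{1,\sqrt{m/n}\}$. In particular, it tends to zero as soon as $n/m\to\infty$, however slowly. The proof uses the fact that a training point pulls the median of its class towards itself. We approximate the distance to the median by a function from a class of VC dimension $O(m)$, with an error smaller than this pull. If many points lay near the decision threshold, the approximation would then overfit, which VC theory forbids. So few points lie there, and the approximation classifies almost as the true rule does. We also show that the conclusion fails completely for general norms.

## 2 Preliminaries on center classifiers and VC classes

The training data consist of independent samples of sizes $n_+$ and $n_-$ from arbitrary distributions $P^+$ and $P^-$ on $\mathbb R^m$. Let $\mu^+$ and $\mu^-$ be their componentwise medians. As in [4], the median of an even number of values is the midpoint of the two central ones. The $\ell_1$-center classifier predicts the sign of
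$$\Delta_1(x)=\|x-\mu^-\|_1-\|x-\mu^+\|_1. \tag{1}$$

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. The symbol $c_0$ denotes positive absolute constants. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. We use the following standard facts [2, 11] about a class of sets of VC dimension at most $v\ge1$.

- **(V1)** $\mathbb E\sup_A|(P_n-P)A|\lesssim\sqrt{v/n}$.
- **(V2)** $\mathbb E\sup_A(P_nA-2PA)_+\lesssim (v/n)\log(2+n/v)$.
- **(V3)** For $\varepsilon\le1/2$, the class has an $\varepsilon$-net in the metric $P(A\triangle A')$ of cardinality $\exp(O(v\log(1/\varepsilon)))$.
- **(V4)** A union of $N$ such classes has VC dimension $O(v+\log N)$. If $g_0$ is fixed and $g$ ranges over a $v$-dimensional space of functions, the sets $\{g_0+g\le0\}$ have VC dimension at most $v$.

**Remark 1 (Uniform convergence needs order $m\log m$ observations).** Axis-parallel boxes on the $d$-dimensional torus shatter $(1-o(1))d\log_2d$ points [8, Theorem 1.1]. The indicator of an arc is a constant plus a difference of two step functions. On a finite set, $|x_i-a|-|x_i-b|$ is a step function of height $2|a-b|$ whenever no point lies between $a$ and $b$. Duplicate every coordinate and append a constant one. Then (1), with suitable centers in $\mathbb R^{2d+1}$, counts the violated sides of any given box and compares the count with $1/2$. Hence the rules (1) with arbitrary centers have VC dimension $\gtrsim m\log m$. $\star$

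## 3 The generalization gap

**Definition 1 (Generalization gap).** The test error $\mathrm{err}$ of a trained classifier is the average of its misclassification probabilities under $P^+$ and $P^-$, a tie counting as half an error. The training error $\widehat{\mathrm{err}}$ is the same quantity computed on the two training samples. The generalization gap is $G=\mathbb E\,|\mathrm{err}-\widehat{\mathrm{err}}|$.

Our goal is to show that, for the $\ell_1$-center classifier,
$$\sup_{P^+,P^-}G\asymp\min\left\{1,\sqrt{\frac{m}{\min(n_+,n_-)}}\right\}. \tag{2}$$

The upper bound reduces to a statement about one class. Let $Z$ be a sample of size $n$ from $P$, with median $\mu(Z)$. Fix a measurable function $c:\mathbb R^m\to\mathbb R$ and put $f_Z(x)=\|x-\mu(Z)\|_1-c(x)$. We shall prove that
$$\mathbb E\,\big|(P_n-P)\{f_Z\le0\}\big|\lesssim\sqrt{m/n}. \tag{3}$$
Applying (3) to $c-\varepsilon$ and letting $\varepsilon\downarrow0$ gives the same bound for $\{f_Z<0\}$. The upper bound in (2) follows by conditioning on the other class and taking $c$ to be the distance to its median.

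By the randomized quantile transform we may write $x_i=q_i(U_i)$. Here $q_i$ is nondecreasing and left-continuous, and $U_1,\dots,U_m$ are uniform on $(0,1)$, with arbitrary dependence. From now on an observation is a vector $z=(U_1,\dots,U_m)$, and $P$ is its law.

Let $h=\lfloor n/2\rfloor$, and let $U_{i,(r)}$ be the $r$-th order statistic of a sample in coordinate $i$. Throughout, $S$ is a sample of size $n-1$, and $S+z$ is $S$ with $z$ added. The total central spacing of $S$ is
$$\delta(S)=\sum_{i=1}^m\big(q_i(U_{i,(h+1)})-q_i(U_{i,(h)})\big). \tag{4}$$

## 4 Bounding the gap of the $\ell_1$-center classifier

The argument rests on the following approximation result, which is proved in the Appendix. It provides a scale $\sigma$ that lies above the approximation error and below $\delta$.

**Proposition 1 (Linearization below the central spacing).** *There is an absolute constant $R_0$, a power of two, with the following property. For every integer $R$ with $R_0\le R\le n/m$, one can assign a number $\sigma\ge0$ to each sample of size $n-1$ or $n$, and a function $g_Z\le f_Z$ (possibly $-\infty$) to each sample $Z$ of size $n$. The assignments may use an independent random seed. For $z$ independent of the samples:*

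*(a) all the sets $\{g_Z\le\tau\}$, $\tau\in\mathbb R$, lie in a deterministic class of VC dimension $O(m\log R)$;*

*(b) $\Pr\{f_Z(z)-g_Z(z)>\sigma(Z)/R\}\lesssim1/R$;*

*(c) $\Pr\{\sigma(S+z)\ne\sigma(S)\}\lesssim1/R$;*

*(d) $\Pr\{32\,\sigma(S)>\delta(S)\}\lesssim1/R$.*

Since (3) is trivial when $n<R_0m$, we assume $n\ge R_0m$ and fix an admissible $R$.

### 4.1 The pull of a training point

As in stability arguments [3], we replace one observation. Let $S,z,z'$ be independent, and put
$$f_{\rm in}=f_{S+z}(z),\qquad f_{\rm out}=f_{S+z'}(z),\qquad\sigma=\sigma(S).$$
Let $K_i=[U_{i,(h-1)},U_{i,(h+1)}]$, computed from $S$. Let $\mathcal G$ be the event that $32\sigma\le\delta(S)$ and that, for every $i$, we have $U_i(z)\notin K_i$ and $K_i\subset[1/4,3/4]$. This event does not involve $z'$, and $\Pr(\mathcal G^c)\lesssim1/R+m/n\lesssim1/R$.

The median $\mu_i(S+z')$ is nondecreasing in $U_i(z')$, and it lies between the values of $q_i$ at the ends of $K_i$. It is constant on each side of $K_i$. The two constants differ by an amount $\gamma_i$ that is at least half the $i$-th term of (4). Hence $\gamma=\sum_i\gamma_i\ge\delta(S)/2$.

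On $\mathcal G$, the value $\mu_i(S+z)$ is the one of these constants that is nearer to the $i$-th feature of $z$. Therefore
$$f_{\rm out}-f_{\rm in}=\|\mu(S+z)-\mu(S+z')\|_1\in[0,\gamma].$$
In each coordinate, $z'$ falls on the side of $K_i$ opposite to $z$ with probability at least $1/4$. The displayed difference thus has conditional mean at least $\gamma/4$, so it is at least $\gamma/8\ge2\sigma$ with probability at least $1/8$. On $\mathcal G$ we obtain
$$f_{\rm in}\le f_{\rm out},\qquad \Pr\nolimits_{z'}\{f_{\rm out}-f_{\rm in}\ge2\sigma\}\ge1/8. \tag{5}$$

### 4.2 Few points lie near the threshold

For a sample $Z$ and a real number $u$, define
$$B_u=\{f_Z\le u\sigma(Z)\}\ \subset\ A_u=\{g_Z\le u\sigma(Z)\}.$$
The set in (3) is $B_0$. We take $u$ independent of everything else and uniform on an interval of length at least one. A point with $f_Z-g_Z\le\sigma(Z)/R$ belongs to $A_u\setminus B_u$ only for $u$ in an interval of length at most $1/R$. By (b),
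$$\mathbb E\,P(A_u\setminus B_u)\lesssim1/R. \tag{6}$$
Exchangeability, (c) and (5) give
$$\begin{aligned}\mathbb E(P_n-P)B_u&=\Pr\{f_{\rm in}\le u\sigma\}-\Pr\{f_{\rm out}\le u\sigma\}+O(1/R)\\&\ge\Pr\{\mathcal G,\ f_{\rm in}\le u\sigma<f_{\rm out}\}-O(1/R).\end{aligned} \tag{7}$$

For $\lambda\in\{1,2\}$, let $u$ be uniform on $[-2\lambda,2\lambda]$, and define
$$\Gamma_\lambda=\mathbb E|(P_n-P)A_u|,\qquad F_\lambda=\mathcal G\cap\{f_{\rm in}\le\lambda\sigma,\ f_{\rm out}>-\lambda\sigma\}.$$
Let $F'_\lambda$ be the part of $F_\lambda$ where $f_{\rm out}-f_{\rm in}\ge\lambda\sigma$. The rest of $F_\lambda$ is contained in $\mathcal G\cap\{-2\lambda\sigma<f_{\rm in}\le\lambda\sigma\}$. This last event does not involve $z'$, and by (5) it leads to $F'_\lambda$ with conditional probability at least $1/8$. Hence $\Pr(F_\lambda)\le9\Pr(F'_\lambda)$.

On $F'_\lambda$, the inequalities $f_{\rm in}\le u\sigma<f_{\rm out}$ hold with probability at least $1/4$ over $u$. Indeed, if $\sigma=0$ they always hold. If $\sigma>0$, the interval $[f_{\rm in},f_{\rm out})$ meets $[-2\lambda\sigma,2\lambda\sigma]$ in length at least $\lambda\sigma$. Combining this with (6) and (7), we get
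$$\Pr(F_\lambda)\lesssim\Gamma_\lambda+1/R. \tag{8}$$

By (a) and (V1), $\Gamma_2\lesssim\sqrt{m\log R/n}\lesssim R^{-1/3}$. On $\mathcal G$, the condition $-2\sigma<f_{\rm out}\le2\sigma$ implies $F_2$. So (6), (8) and (c) show that, for $u$ uniform on $[-2,2]$,
$$\mathbb E\,P(A_u\triangle B_0)\lesssim R^{-1/3}. \tag{9}$$

### 4.3 Chaining over the accuracy

Let $A^l$ be the set $A_u$ in (9) for $R=2^l$, where $l_0=\log_2R_0\le l\le l_1=\lfloor\log_2(n/m)\rfloor$. By (V3), its class has a $2^{-l}$-net of size $\exp(O(ml^2))$. Let $\bar A^l$ be the element of this net nearest to $A^l$. By (9),
$$\mathbb E\,P(\bar A^l\triangle\bar A^{l-1})\lesssim2^{-l/3}.$$
Bernstein's inequality, a union bound over pairs of net elements, and the Cauchy–Schwarz inequality give
$$\mathbb E\big|(P_n-P)\bar A^l-(P_n-P)\bar A^{l-1}\big|\lesssim l\,2^{-l/6}\sqrt{m/n}+ml^2/n.$$

At the first level, (V1) gives $\mathbb E|(P_n-P)\bar A^{l_0}|\lesssim\sqrt{m/n}$. At the last level, the symmetric differences form a class of VC dimension $O(ml_1)$, and (V2) gives
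$$\mathbb E(P_n+P)(A^{l_1}\triangle\bar A^{l_1})\lesssim2^{-l_1}+ml_1^2/n.$$
We sum these estimates and use $ml_1^3/n\lesssim\sqrt{m/n}$. For $R=2^{l_1}$ this bounds $\Gamma_1$, and (8) then bounds $\Pr(F_1)$:
$$\Gamma_1\lesssim\sqrt{m/n},\qquad\Pr(F_1)\lesssim\sqrt{m/n}. \tag{10}$$

Keep this $R$, so that $1/R\le2m/n$, and take $u$ uniform on $[-1,1]$. We have
$$|(P_n-P)B_0|\le|(P_n-P)A_u|+(P_n+P)(A_u\setminus B_u)+(P_n+P)(B_u\triangle B_0).$$
The first term has mean at most $2\Gamma_1$. The second has mean at most $2\Gamma_1+O(1/R)$, by (6), (7) and the identity
$$P_n(A_u\setminus B_u)=(P_n-P)A_u-(P_n-P)B_u+P(A_u\setminus B_u).$$
The third has mean at most $2\Pr(F_1)+O(1/R)$, because on $\mathcal G$ the event $F_1$ occurs whenever $f_{\rm in}$ or $f_{\rm out}$ lies in $(-\sigma,\sigma]$. By (10), this proves (3).

### 4.4 A matching example

Let $P^+=P^-$ be uniform on $\{-1,1\}^m$, so that $\mathrm{err}=1/2$. For a positive training point $x$,
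$$\Delta_1(x)=\sum_ix_i\mu_i^+-\sum_ix_i\mu_i^-.$$
The $2m$ terms are independent and take values in $\{-1,0,1\}$. Those in the second sum are symmetric. Those in the first have mean $p\asymp n_+^{-1/2}$, so each is a mixture of the constant $1$, with weight $p$, and a symmetric variable.

Thus $\Delta_1(x)$ is distributed as $K+W$, where $K$ is binomial with parameters $m$ and $p$. Given $K$, the variable $W$ is a mixture of simple random walks of at most $2m$ steps. It follows that
$$\mathbb E\,\mathrm{sign}\,\Delta_1(x)=\Pr\{-K<W\le K\}\gtrsim\mathbb E\min\{1,K/\sqrt m\}\gtrsim\min\{1,p\sqrt m\}.$$
The last step uses $\Pr\{K\ge mp/2\}\gtrsim1$ if $mp\ge1$, and $\Pr\{K\ge1\}\gtrsim mp$ otherwise. The negative class is treated in the same way. Together with (3), this establishes our main result.

**Proposition 2 (Gap of the $\ell_1$-center classifier).** *For all $m,n_+,n_-\ge1$, with $n=\min(n_+,n_-)$, the $\ell_1$-center classifier satisfies*
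$$\sup_{P^+,P^-}\ \mathbb E\,|\mathrm{err}-\widehat{\mathrm{err}}|\ \asymp\ \min\{1,\sqrt{m/n}\}.$$
*In particular, for small $\varepsilon$, order $m/\varepsilon^2$ observations per class are necessary and sufficient for a gap of at most $\varepsilon$ under all distributions.*

**Remark 2 (Several classes).** In (3) we may take $c$ to be the distance to the nearest median among any number of other classes. The gap within a class with $n$ observations is then $O(\sqrt{m/n})$, whatever the number of classes. $\star$

**Remark 3 (Sparse centers).** Once its $k$ features are chosen, the sparse $\ell_1$-center classifier of [4] is the plain classifier on those features. If they are chosen on a separate batch, Proposition 2 gives $G\lesssim\sqrt{k/n}$.

If they are chosen on the training data, counting sign patterns gives $G\lesssim\sqrt{k\log(2m)/n}$, against $\sqrt{k\log(em/k)/n}$ for sparse $\ell_2$ centers. These bounds have the same order when $k\le m^{1-\varepsilon}$ with $\varepsilon$ fixed. They differ most at $k=m$, where Proposition 2 removes the difference. We do not settle the range $m^{1-o(1)}\le k<m$, because reselecting the features can destroy the monotonicity in (5). $\star$

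## 5 Center classifiers under other norms

Every norm defines a center classifier. The center of a class minimizes the sum of the distances to its observations, and a new datum goes to the nearest center. We show that Proposition 2 has no analogue in this generality. Norms whose balls have infinite VC dimension are known [1], but here the training problem itself must select the overfitting centers. The idea of reserving one direction for each possible sample is in the spirit of [7].

Let $n$ be large. Take the integer points of $\mathbb R^6$ with sup-norm $\lceil n^{0.45}\rceil$, and let $V$ be their radial projection onto the unit sphere. Then $|V|\asymp n^{2.25}$, and distinct points of $V$ are at distance $\gtrsim n^{-0.45}$. A uniform $p\in V$ has mean zero and covariance $I/6$.

Call an $n$-element set $X\subset V$ *regular* if it contains no antipodal pair and
$$b=\sum_{p\in X}p\ \text{ satisfies }\|b\|_2\le n^{0.51},\qquad H=\sum_{p\in X}(I-pp^\top)\succeq\tfrac n2I.$$
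With probability $1-o(1)$, two independent uniform samples of size $n$ are disjoint regular sets.

Choose generic vectors $a_p\in\mathbb R^2$ subject to $a_{-p}=-a_p$. For regular $X$, put $a_X=\sum_{p\in X}a_p$ and $\theta_X=-a_X/\|a_X\|_2$. By genericity, the unit vectors $\theta_X$ are distinct. For small $\varepsilon\ge0$, consider the convex hull of the points
$$v_{X,p}=\frac{(-\theta_X,\,p)}{1+\varepsilon\, a_p^\top\theta_X}\in\mathbb R^2\times\mathbb R^6,\qquad X\text{ regular},\ p\in X.$$
The hull is symmetric, since $v_{-X,-p}=-v_{X,p}$. It spans $\mathbb R^8$, since some $p$ lies in three regular sets and the regular sets together span $\mathbb R^6$. It is therefore the unit ball of a norm. Let both classes consist of points $(0,p)$ with $p$ uniform in $V$.

Fix a regular $X$ and a small $\varepsilon>0$. For $p\in X$, put $\tilde p=p-(I-pp^\top)H^{-1}b$. Then $\sum_p\tilde p=0$ and $\tilde p^\top p=1$. For $p'\in V\setminus\{p\}$,
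$$\tilde p^\top p'\le1-\tfrac12\|p-p'\|_2^2+2n^{-0.49}\|p-p'\|_2<1.$$
With $\tau=\varepsilon\|a_X\|_2/n$, the linear functionals
$$\phi_p(\theta,v)=(1-\tau)\,\tilde p^\top v-(\varepsilon a_p+\tau\theta_X)^\top\theta,\qquad p\in X,$$
sum to zero. For $\varepsilon$ small, $\phi_p(v_{X',p'})<1$ whenever $p'\ne p$, while
$$\phi_p(v_{X',p})=1-\frac{\tau(1-\theta_X^\top\theta_{X'})}{1+\varepsilon\,a_p^\top\theta_{X'}}.$$
So $\phi_p$ is at most the norm, with equality exactly on the ray through $v_{X,p}$.

For any candidate center $\omega$, the sum of the distances is thus at least $\sum_p\phi_p((0,p)-\omega)$, which does not depend on $\omega$. Equality holds exactly when $(0,p)-\omega$ is a nonnegative multiple of $(-\theta_X,p)$ for every $p\in X$. Since $X$ contains nonparallel vectors, the unique center is $(\theta_X,0)$.

As $\varepsilon\to0$, the distance from $(0,p)$ to this center tends to $1$ if $p\in X$. If $p\notin X$, it tends to a limit greater than $1$. Indeed, both components of $(-\theta_X,p)$ are unit vectors, so for $\varepsilon=0$ this point lies in the hull only if it is one of the generators. Hence, for small $\varepsilon$, every point of two disjoint regular samples is strictly nearer to the center of its own sample. We arrive at the following statement.

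**Proposition 3 (Memorization in dimension eight).** *For every large $n$ there are a norm on $\mathbb R^8$ and a distribution $P^+=P^-$ with the following property. For $n_+=n_-=n$, with probability $1-o(1)$, both centers are unique and the center classifier has $\widehat{\mathrm{err}}=0$ and $\mathrm{err}=1/2$.*

## 6 Conclusion

We determined the worst-case generalization gap of the $\ell_1$-center classifier up to absolute constants, for every number of features and every sample size. It obeys the same bound as a linear classifier, although its family of decision rules is strictly richer. Two questions remain open: whether the bound holds with exponentially small failure probability, and whether it extends to same-sample feature selection in the range left by Remark 3.

## 7 Appendix

### 7.1 Proof of Proposition 1

Put $\eta=1/(mR)\ge1/n$ and $T=m/\sqrt n$. For a sample of either size, write $M_i=U_{i,(h)}$ and $M_i'=U_{i,(h+1)}$. Let $\nu_i$ be the measure defined by $\nu_i([s,t))=q_i(t)-q_i(s)$.

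**Base points.** Given numbers $\beta_i\le M_i$, let $s_i(z)=1$ if $U_i>\beta_i$, and $s_i(z)=-1$ otherwise. Define
$$g_Z(z)=\sum_is_i(z)\,\big(x_i-\mu_i(Z)\big)-c(x). \tag{11}$$
Then $g_Z\le f_Z$. The $i$-th term of $f_Z-g_Z$ vanishes unless $\beta_i<U_i<M_i'$, and it is at most $2\nu_i([\beta_i,M_i'))$.

We shall describe the vector $\beta$ by a binary string with a fixed decoder. The string will have length $O(m\log R)$ with probability $1-O(1/R)$. When it is longer, we set $g_Z=-\infty$. Property (a) then follows from (V4).

The *default* base point is $\beta_i^0=\eta\lfloor M_i/\eta\rfloor$. A fresh $U_i$ lies in $(\beta_i^0,M_i')$ with probability at most $2\eta$. So the default coordinates together contribute nothing to $f_Z-g_Z$, except with probability at most $2/R$. Writing $\beta_i^0$ directly takes $O(\log(2+TR\sqrt n\,|M_i-\tfrac12|))$ bits, and $\sqrt n\,|M_i-\tfrac12|$ has bounded second moment.

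Suppose first that $R>T^{1/200}$. Take $\sigma=0$ and $\beta=\beta^0$. With probability $1-O(1/R)$, the average of $\sqrt n\,|M_i-\tfrac12|$ over $i$ is at most $R$. By concavity of the logarithm, the string then has length $O(m\log R)$, and (a)–(d) hold.

From now on $R\le T^{1/200}$, so $T$ and $n$ are large.

**Pivots.** Strongly dependent features must share their description. We arrange this by a Vitali-type selection, similar to the density nets of [6].

A *cut* is a pair $\kappa=(i,t)$ with $|t-\frac12|\le T^{1/4}/\sqrt n$. It stands for the event $\{U_i\le t\}$. Let $N_E$ denote the number of sample points in an event $E$. The *volume* of a set of cuts is $\sqrt n$ times its total length, so the cuts have total volume $2mT^{1/4}$. On events we use the pseudometric
$$\rho(E,F)=\min\{P(E\triangle F),\,1-P(E\triangle F)\}.$$
Let $d(\kappa)\le1/2$ be the least radius at which the closed $\rho$-ball of cuts around $\kappa$ has volume at least $\sqrt T$. The open ball of that radius has volume at most $\sqrt T$. The function $d$ is $1$-Lipschitz for $\rho$, and hence in $t$. Put $\bar d=d+n\eta^2$.

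Select *pivots* greedily. At each step, consider the cuts whose closed ball of radius $d$ is disjoint from those of the earlier pivots, and choose one whose $\bar d$ is at most twice the infimum over these cuts. The process stops after at most $2mT^{-1/4}$ steps. For any cut $\kappa$, the first pivot $\pi$ whose ball meets that of $\kappa$ satisfies $\rho(\kappa,\pi)\le3\bar d(\kappa)$.

The string begins with the numbers $N_\pi-nP(\pi)$, rounded to multiples of $n\eta$. The expected length of this part is $\lesssim mT^{-1/4}\log T\lesssim m/R$.

For $\kappa=(i,t)$, let $E$ be its pivot or the complement of its pivot, chosen so that $\rho_0=P(\kappa\triangle E)\le3\bar d(\kappa)$. The decoder predicts $N_\kappa$ by $\hat N_\kappa$, defined as $nt$ plus the rounded value of $N_E-nP(E)$. We claim that
$$\Pr\big\{\mathbf 1\{\hat N_\kappa<h\}\ne\mathbf 1\{N_\kappa<h\}\big\}\lesssim\sqrt{\bar d(\kappa)}. \tag{12}$$

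We may assume $\rho_0\le1/10$. A wrong prediction implies $|N_\kappa-h|\le|Y|+n\eta$, where $Y$ is $N_\kappa-N_E$ minus its mean. We have $\mathbb E|Y|\le\sqrt{n\rho_0}$. Condition on the sample points in $\kappa\triangle E$, which determine $Y$. Except with probability at most $2\rho_0$, there are at most $n/2$ of them. In that case $N_\kappa$ is a shifted binomial variable whose point probabilities are $O(n^{-1/2})$. This proves (12).

**Blocks and pieces.** A *level* is a number $Q\in\{R,2R,4R,\dots\}$ with $Q\le T^{1/50}$. Let $W_Q=[\frac12-\frac Q{\sqrt n},\frac12+\frac Q{\sqrt n}]$. In each coordinate $i$, start at the left end $t_0$ of $W_Q$ and cover $W_Q$ by consecutive *blocks* $[t_j,t_{j+1})$ of length
$$L_j=Q^{10}\sqrt{d(i,t_j)/n}+Q^{30}\eta.$$
Since $L_j\le2Q^{10}/\sqrt n$, the blocks stay within the range of cuts. Across a block, $\sqrt{d/n}$ changes by at most $\sqrt{L_j/n}\le Q^{-15}L_j$. In particular, $\sqrt{\bar d(i,t_{j+1})}\lesssim Q^{-10}\sqrt n\,L_j$.

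Note that $N_{(i,t)}<h$ exactly when $M_i>t$. Sum (12) over the endpoints $t_1,t_2,\ldots$ in $W_Q$, and use Hoeffding's inequality for the event $M_i\notin W_Q$. Except with probability $O(Q^{-9})$, we find that $M_i\in W_Q$ and the decoder identifies its block.

A block is *short* if the first term of $L_j$ is smaller than the second. Divide every other block into $Q^{20}$ equal half-open intervals, and call those that meet $W_Q$ *pieces*. On a block that is not short, $\sqrt{d/n}\ge Q^{-10}L_j/4$. So for every piece $I$ and every cut $\kappa\in I$,
$$n|I|\ge Q^{10},\qquad d(\kappa)\ge Q^{20}n|I|^2/16,\qquad n|I|^2\lesssim Q^{-20}. \tag{13}$$

The pieces of one coordinate have total length $O(Q/\sqrt n)$, so there are $O(Q^{-9}\sqrt n)$ of them. A fixed endpoint falls between two prescribed consecutive order statistics with probability $O(n^{-1/2})$. Therefore
$$\Pr\{\text{a prescribed spacing contains an endpoint of a piece}\}\lesssim Q^{-9}. \tag{14}$$

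**The scale $\sigma$ and property (c).** The weight of a piece $I$ in coordinate $i$ is $w(I)=|I|\,\nu_i(I)$. Let $w_{i,Q}$ be the weight of the level-$Q$ piece containing $M_i$, or zero if there is none. For each level $Q$, the seed draws $Q$ independent uniform *reference coordinates*. Define
$$\sigma=mR^2\max\{w_{i',Q}:\ Q\text{ a level},\ i'\text{ a reference at level }Q\}.$$
Adding a point to $S$ moves $M_i$ within one prescribed spacing. By (14), $\sigma$ changes with probability $\lesssim\sum_QQ^{-8}\lesssim1/R$. This is (c).

**Properties (a) and (b).** Call level $Q$ *good* for coordinate $i$ if:

- $M_i\in W_Q$ and its block is correctly identified;
- $w_{i,Q}\le\sigma/(mR^2)$;
- if $M_i$ lies in a piece, then $M_i'$ lies in the same piece.

For uniformly random $i$, the second condition fails with probability at most $1/(Q+1)$, by symmetry between $i$ and the references. So level $Q$ fails to be good with probability $O(1/Q)$.

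For each $i$, the string records the first good level $Q$. If the block of $M_i$ is short, we use $\beta_i=\beta_i^0$, which has $O(Q^{30})$ possible values given the block. Otherwise we take $\beta_i$ to be the left end of the piece containing $M_i$. Either choice costs $O(\log Q)$ bits. If no level is good, we write $\beta_i^0$ directly, at a cost whose second moment is $O(\log^2T)$.

For a suitable constant $C$, the expected excess of the cost over $C\log R$, averaged over $i$, is therefore
$$\lesssim\sum_Q1/Q+T^{-1/100}\log T\lesssim1/R.$$
By Markov's inequality, the whole string has length $O(m\log R)$ with probability $1-O(1/R)$, as required.

Given $Z$ and the seed, the coordinates with a non-default base point contribute to $f_Z(z)-g_Z(z)$ an amount with mean at most $2m\cdot\sigma/(mR^2)$. Markov's inequality and the estimate for the default coordinates give (b).

**Property (d).** From here on the sample is $S$. Since $N_{(i,t)}=h$ exactly for $t\in[M_i,M_i')$,
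$$\delta(S)=\sum_i\nu_i\{t:N_{(i,t)}=h\}.$$
We must show that if many medians fall in heavy pieces, then the central spacings capture a fair share of the mass of those pieces.

Fix a level $Q$. For each piece $I$, put $r_I=\lceil2n|I|\rceil$, choose a cut $\kappa_I\in I$, and define
$$\xi_I=(2r_I+1)\,\mathbf 1\{N_{\kappa_I}=h\}-\mathbf 1\{|N_{\kappa_I}-h|\le r_I\}.$$
The following estimate is proved in Section 7.2.

**Proposition 4 (Exact and approximate ties).** *Fix a coordinate $i'$. Let $\mathcal H$ be a family of level-$Q$ pieces, from any coordinates, that is determined by $M_{i'}$ and is empty when $M_{i'}$ lies in no piece. Then*
$$\mathbb E\Big(\sum_{I\in\mathcal H}\xi_I\Big)^2\lesssim m^2Q^{-9}.$$

For a reference $i'$ with $w_{i',Q}>0$, take $\mathcal H=\{I:w(I)\ge w_{i',Q}\}$. Otherwise take $\mathcal H$ empty. In each piece of positive weight, draw $\kappa_I$ from the normalized restriction of $\nu_i$, and let $\bar\xi_I$ be the average of $\xi_I$ over this draw. By Jensen's inequality, Proposition 4 also holds for $\bar\xi_I$.

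Call coordinate $i$ *crowded* if $M_i$ lies in a piece $I$ that contains more than $r_I$ sample points. Given $M_i\in I$, the number of other points in $I$ is a sum of independent Bernoulli variables with total mean at most $1.1\,n|I|$. By Chebyshev's inequality and (13), $i$ is crowded with probability $O(Q^{-10})$. If $M_i\in I$ and $i$ is not crowded, then $|N_\kappa-h|\le r_I$ for all $\kappa\in I$.

With probability $1-O(1/Q)$, the following three statements hold.

1. At most $m/(4Q^2)$ coordinates are crowded. This follows from Markov's inequality.
2. For every reference, $|\sum_{\mathcal H}\bar\xi_I|\le m/(4Q^2)$. By Proposition 4, this fails with probability $O(Q\cdot Q^{4}\cdot Q^{-9})$.
3. For every reference $i'$, more than $m/Q^2$ coordinates $i$ have $w_{i,Q}\ge w_{i',Q}$. At most $m/Q^2$ values of $i'$ violate this, so it fails with probability at most $1/Q$.

On this event, every reference with $w_{i',Q}>0$ satisfies
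$$\frac m{2Q^2}\le\sum_{I\in\mathcal H}(2r_I+1)\,\frac{\nu_i\{t\in I:N_{(i,t)}=h\}}{\nu_i(I)}\lesssim\frac{Q^{-20}\,\delta(S)}{w_{i',Q}}.$$
Here $i$ is the coordinate of $I$, and we used $(2r_I+1)/\nu_i(I)\lesssim n|I|^2/w(I)$ together with (13). Hence $mR^2w_{i',Q}\lesssim Q^{-16}\delta(S)$, which gives $mR^2w_{i',Q}\le\delta(S)/32$ when $R_0$ is large. Summing the failure probabilities over the levels proves (d). $\square$

### 7.2 Proof of Proposition 4

**Step 1: few pieces are close to a given event.** Call a piece $I$ *close* to an event $E$ if $\rho(\kappa_I,E)<d(\kappa_I)/4$. Let $I_0$ maximize $d(\kappa_I)$ among the close pieces. By (13), $|I|\le d(\kappa_I)/4$. So all close pieces lie in the open ball of radius $d(\kappa_{I_0})$ around $\kappa_{I_0}$, which has volume at most $\sqrt T$. Consequently
$$\sum_{I\text{ close to }E}|\xi_I|\lesssim\sum_{I\text{ close to }E}r_I\lesssim\sqrt{nT}=m/\sqrt T\le mQ^{-25}. \tag{15}$$

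**Step 2: a local estimate.** Let $p(\cdot)$ be the mass function of a sum of independent Bernoulli variables with mean $\alpha$ and variance $v\ge1$. We need the following bound of classical local-limit type:
$$|p(j+1)-p(j)|\lesssim\frac1{v+(j-\alpha)^2}. \tag{16}$$

Let $\psi$ be the characteristic function of the centered sum. On $[-\pi,\pi]$, a factor with variance $v_l$ has modulus at most $e^{-c_0v_l\omega^2}$. Its first two derivatives are bounded by $v_l|\omega|$ and $v_l$. Hence $|\psi|$, $|\psi'|$ and $|\psi''|$ are at most a constant times $e^{-c_0v\omega^2}$ multiplied by $1$, $v|\omega|$ and $v+v^2\omega^2$, respectively.

For $\Psi(\omega)=(e^{-\mathrm i\omega}-1)\psi(\omega)$, this gives $\int|\Psi|\lesssim1/v$ and $\int|\Psi''|\lesssim1$. Now
$$p(j+1)-p(j)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\mathrm i\omega(j-\alpha)}\Psi(\omega)\,d\omega.$$
We bound this integral directly, and also after two integrations by parts, whose boundary terms cancel by periodicity. The two bounds give (16).

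**Step 3: stratified samples.** Let $E_1,\dots,E_4$ be a partition into events. Suppose that the sample consists of one fixed point and, for each $a$, of $n_a$ independent points from $P(\cdot\mid E_a)$, where $nP(E_a)/4\le n_a\le4nP(E_a)$. We claim that
$$\sum_I|\mathbb E\,\xi_I|\lesssim mQ^{-10}. \tag{17}$$

By (15), we may discard the pieces that are close to one of the sixteen unions of the $E_a$. Fix a coordinate $i$, and put $p_a(t)=P(U_i\le t\mid E_a)$. The random part of $N_{(i,t)}$ has mean and variance
$$\alpha(t)=\sum_an_ap_a(t),\qquad v(t)=\sum_an_ap_a(t)(1-p_a(t)).$$
The slope of $\alpha$ lies between $n/4$ and $4n$, and $|v(t)-v(t')|\le|\alpha(t)-\alpha(t')|$. At the cut $\kappa_I$ of a remaining piece,
$$v\ge\frac n8\sum_aP(E_a)\min(p_a,1-p_a)\ge\frac{n\,d(\kappa_I)}{32}\gtrsim Q^{20}r_I^2.$$
The middle inequality holds because the sum equals $P(\kappa_I\triangle E)$ for one of the unions $E$.

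Regard $V=1+v$ as a $1$-Lipschitz function of $y=\alpha(t)-h$, and extend it to $\mathbb R$ keeping $V\ge1$. Over the piece $I$, the variable $y$ covers an interval of length $\asymp r_I$. By (16),
$$|\mathbb E\,\xi_I|\lesssim\frac{r_I^2}{v+y^2}\lesssim Q^{-10}\int_{y(I)}\frac{\sqrt{V}}{V+y^2}\,dy.$$
The integral over all of $\mathbb R$ is $O(1)$. Indeed, $V\asymp V(0)$ for $|y|\le V(0)/2$, and $V\le3|y|$ for $|y|>V(0)/2\ge1/2$. Summing over the pieces and the coordinates proves (17).

**Step 4: conditioning on the reference.** Condition on the sample point that attains $M_{i'}=t'$. We may assume that $t'$ lies in a piece. The family $\mathcal H$ is now fixed. Put $\kappa'=(i',t')$. Of the other points, $h-1$ are drawn independently from $P(\cdot\mid\kappa')$, and $n-1-h$ from $P$ conditioned on the complement. The expected number of them in any event $E$ lies between $0.9\,nP(E)$ and $1.1\,nP(E)$.

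By (15), we may delete from $\mathcal H$ the pieces close to $\kappa'$. For a remaining piece $J$, put $\rho_J=\rho(\kappa_J,\kappa')$. By (13), $n\rho_J\gtrsim Q^{20}r_J^2$.

The cuts $\kappa'$ and $\kappa_J$ generate four atoms. Let $\mathcal B_J$ be the event that the number of random points in some atom differs from its conditional mean by more than $n\rho_J/100$. On each side of $\kappa'$, one of the two atoms has probability at most $\rho_J$. So all four counts are binomial with variance $O(n\rho_J)$, and Bernstein's inequality bounds the conditional probability of $\mathcal B_J$ by $O(e^{-c_0n\rho_J})$.

Suppose that $\xi_J\ne0$ and $\mathcal B_J$ fails. Since $N_{\kappa'}=h$ and $|N_{\kappa_J}-h|\le r_J$, the two atoms on which the cuts disagree have counts within $r_J+2$ of each other. The same holds for the two atoms on which they agree. Each of these two pairs has total mean at least $0.9\,n\rho_J$. Hence every atom has mean at least $0.4\,n\rho_J$, and every count is within $2.5\%$ of its mean. Conditionally on the four counts, (17) therefore applies.

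**Step 5: the second moment.** Order the remaining pieces of $\mathcal H$ by nondecreasing $r_I$, and expand
$$\Big(\sum\xi_I\Big)^2=\sum_J\xi_J^2+2\sum_J\xi_J\sum_{I\prec J}\xi_I.$$
Unconditionally, $\mathbb E|\xi_J|\lesssim r_J/\sqrt n$, so the sum of $\mathbb E|\xi_J|$ over all pieces is $O(mQ)$. Since $r_J\lesssim\sqrt n$, the diagonal terms contribute
$$\lesssim mQ\sqrt n=m^2Q/T\le m^2Q^{-9}.$$
For the off-diagonal term indexed by $J$, condition also on its four counts, which determine $\xi_J$ and $\mathcal B_J$. By Step 4, the parts of these terms outside the events $\mathcal B_J$ contribute in total $\lesssim mQ\cdot mQ^{-10}=m^2Q^{-9}$.

It remains to treat the events $\mathcal B_J$. Define
$$\Lambda_i=\max_{r\ge1}\ \frac nr\,\big|\{t:|N_{(i,t)}-h|\le r\}\big|.$$
The set on the right is a union of at most $2r+1$ central spacings. Uniform spacings are exchangeable with second moment at most $2/n^2$, so their successive averages form a reverse martingale. Doob's inequality gives $\mathbb E\Lambda_i^2\lesssim1$.

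In coordinate $i$, the pieces $I\prec J$ with $\xi_I\ne0$ are disjoint, have length $O(r_J/n)$, and meet an interval of length at most $\Lambda_ir_J/n$. Therefore
$$\sum_J\mathbf 1_{\mathcal B_J}|\xi_J|\sum_{I\prec J}|\xi_I|\lesssim\Big(\sum_i(1+\Lambda_i)\Big)\Big(\sum_Jr_J^2\,\mathbf 1_{\mathcal B_J}\Big). \tag{18}$$
The first factor has $L^2$ norm $O(m)$. Given the reference point, Minkowski's inequality bounds the $L^2$ norm of the second by a constant times
$$\sum_Jr_J^2\,e^{-c_0n\rho_J}\lesssim Q^{-20}\sum_Je^{-c_0n\rho_J/2}.$$
If $\kappa_J$ has threshold $t_J$, then $\rho_J\ge\min\{|t_J-t'|,\,|t_J+t'-1|\}$. Within one coordinate, the $t_J$ lie in disjoint intervals of length at least $1/n$. The last sum is thus $O(1)$ per coordinate, and $O(m)$ in all.

By the Cauchy–Schwarz inequality, (18) has mean $O(m^2Q^{-20})$. Adding the three contributions completes the proof. $\square$
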